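# A Short Proof of the Secrecy Inner Bound for the Cognitive Interference Channel with Channel State

Claude

*Autonomous unpublished manuscript*

*Abstract*—Bafghi and Seyfe gave an achievable rate-equivocation region for the finite-alphabet memoryless interference channel in which a randomized cognitive encoder knows the primary message and the state sequence non-causally. We give a short, self-contained proof of the whole region. The codebooks are built around one i.i.d. block of the target distribution. A single lemma, proved by Jensen's inequality, then controls the encoder, both decoders and the eavesdropper. The proof uses no typical sets, no sub-bins and no auxiliary decoder at the eavesdropper. When the cognitive message is required to be fully secret, it also gives strong secrecy.

## I. INTRODUCTION

Coding with the channel state at the transmitter goes back to Shannon [1], and Gel'fand and Pinsker [2] solved the non-causal case. Wyner [3] and Csiszár and Körner [4] determined how much of a message can be hidden from a second receiver. Chen and Vinck [5] joined the two problems. The cognitive interference channel was treated with a state in [6] and with a confidential message in [7].

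Bafghi and Seyfe [8] imposed both features, and their main theorem is an achievable rate-equivocation region. Their proof draws typical sequences and sorts them into bins and sub-bins. It bounds the equivocation through an auxiliary decoder at the eavesdropper and Fano's inequality, and it leaves the error analysis to standard techniques. A sequel [9] treats partial state information, again by typicality.

Goldfeld, Kramer and Permuter [10] identified the delicate point in arguments of this type. One needs the index selected by the encoder to be nearly uniform given the codebook, and this is hard to show for a joint typicality encoder. For broadcast channels they used a likelihood encoder and proved a separate uniformity lemma. The closest strong secrecy analysis, also for broadcast channels, combines double binning, a resolvability lemma and a typicality lemma [11]. For a single message, rates above those of [5] were obtained by superposition soft covering [12] and extended to quantum channels [13].

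In this paper we prove the theorem of [8] by reversing the order of construction. We first draw the state, the codewords and the channel outputs as one i.i.d. block. Next we hide each codeword in a bin, and each bin in a codebook. In this experiment every hidden position is exactly uniform given its list, so no uniformity lemma is needed. The codewords have exactly the target law, so no typicality lemma is needed. The primary codebook is a noisy function of the primary codeword, so data processing removes it from the secrecy analysis. As a result, the two terms of the maximum in the theorem come from one inequality, applied once to the state and once to the eavesdropper's output. Full and partial secrecy use the same code.

The tools are known, and our contribution is their arrangement. Deriving an encoder from an idealized distribution is the method of [14]–[16]. A sample hidden in a list is the classical case of the convex split [17], which was applied to state-dependent and broadcast channels in [18] and to wiretap channels in [19]. The Jensen estimates in Lemma 1 are those of [20], [21] for resolvability and of [22] for decoding. Lemma 2 uses an inequality applied in [20], and Lemma 3 is a standard continuity bound (compare [23]). All three lemmas are proved here. Otherwise the proof uses only the basic properties of entropy and the inequalities of Jensen and Pinsker [24].

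Section II describes the model, Section III states the results, and Section IV concludes. The proofs are in the Appendices.

## II. CHANNEL MODEL

All alphabets, including those of auxiliary variables, are finite. Logarithms are natural, and boldface letters denote blocks of length $n$. The channel $P_{Y_1,Y_2|S,X_1,X_2}$ is memoryless, and the state $\mathbf S$ is i.i.d. with law $P_S$. For $t=1,2$, the message $W_t$ is uniform on $\{1,\dots,M_t\}$. The variables $W_1,W_2,\mathbf S$ are independent.

*Definition 1:* A code consists of a primary encoder that maps $W_1$ to $\mathbf X_1$, a cognitive encoder that draws $\mathbf X_2$ from a conditional law given $(W_1,W_2,\mathbf S)$, and decoders that map $\mathbf Y_t$ to $\hat W_t$. Its error probability is $P_e=\Pr\{(\hat W_1,\hat W_2)\ne(W_1,W_2)\}$.

The cognitive encoder thus uses private randomness, as it does in [8, Appendix A]. The terminals share no randomness.

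*Definition 2:* A nonnegative triple $(R_1,R_2,R_{e2})$ is achievable if, for every $\epsilon>0$ and all large $n$, some code satisfies

$$P_e\le\epsilon,\qquad \tfrac1n\ln M_t\ge R_t-\epsilon\quad(t=1,2),\qquad \tfrac1nH(W_2|\mathbf Y_1)\ge R_{e2}-\epsilon. \tag{1}$$

## III. MAIN RESULTS

*Theorem 1:* (achievable region, [8, Theorem 1]) Consider the nonnegative triples for which

$$R_1\le I(U,X_1;Y_1)-I(U,X_1;S), \tag{2}$$

$$R_2\le I(V;Y_2)-I(V;U,X_1,S), \tag{3}$$

$$R_{e2}\le I(V;Y_2)-\max\{I(V;U,X_1,S),\,I(V;U,X_1,Y_1)\} \tag{4}$$

under some distribution of the form

$$P_S\,P_{X_1}\,P_{U,V,X_2|S,X_1}\,P_{Y_1,Y_2|S,X_1,X_2}. \tag{5}$$

Every point in the closed convex hull of these triples is achievable in the model of Section II. This remains true if $H(W_2|\mathbf Y_1)$ in (1) is replaced by $H(W_2|W_1,\mathbf Y_1)$.

*Proof:* See Appendix A. In outline, we define an ideal experiment in which the state and the two message-codebook pairs are slightly dependent. Making them independent yields an actual code and changes the joint law by an exponentially small amount. Errors and equivocation can therefore be computed in the ideal experiment.

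*Corollary 1:* (strong secrecy) Suppose a nonnegative triple with $R_{e2}=R_2$ satisfies (2)–(4) under one distribution (5). For every $\epsilon>0$ there are codes of rates at least $R_t-\epsilon$ for which $P_e$ and $I(W_2;W_1,\mathbf Y_1)$ decay exponentially in $n$.

*Proof:* Put $\Delta=0$ in (16) below.

*Remark 1:* When $R_{e2}\le R_2$, our codes have rates arbitrarily close to $R_1$ and $R_2$. So the theorem also holds if (1) is tightened to $|\frac1n\ln M_t-R_t|\le\epsilon$, provided the then necessary condition $R_{e2}\le R_2$ is added to (2)–(4).

*Remark 2:* The model section of [8] writes the cognitive encoder as a mapping, but the randomization used in its proof is necessary. Take $S,X_1,U$ constant, and let $X_2$ be a pair of bits. Let $Y_2$ be their sum modulo 2, and let $Y_1$ reveal one of them, chosen by a fair coin, together with its index. Uniform $X_2$ and $V=Y_2$ put $(0,\ln2,\ln2)$ in the region.

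For a deterministic encoder, the seen and unseen bits together determine $\mathbf X_2$, and they have equal entropy given $W_1$ and the coins. Hence $I(W_2;\mathbf Y_1|W_1)\ge\frac12H(\mathbf X_2|W_1)$. If $P_e\to0$, Fano's inequality then gives $H(W_2|\mathbf Y_1)\le\frac12\ln M_2+o(n)\le\frac n2\ln2+o(n)$.

*Remark 3:* We do not reprove the outer bound [8, Theorem 2], which is false as printed. It requires $R_{e2}\le I(X_2;Y_2|X_1,S)-I(X_2;Y_1|X_1,S)$. Let $X_2$ be binary, $S$ a fair bit, $Y_2=X_2$ and $Y_1=X_2\oplus S$. The right side is always zero, yet uncoded transmission achieves $R_{e2}=\ln2$.

## IV. CONCLUSIONS

The inner bound of Bafghi and Seyfe follows from one lemma about a sample hidden in a list. Building the codebooks around the transmitted block makes precoding against the state and hiding from the eavesdropper the same computation. At the full secrecy points of (2)–(4), strong secrecy comes with no further argument.

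## APPENDIX A: PROOF OF THEOREM 1

For random variables $F$ and $Z$, let $r(F;Z)$ denote the random variable $P_{Z|F}(Z|F)/P_Z(Z)$. For an i.i.d. block of pairs, $\ln r(\mathbf F;\mathbf Z)$ is a sum of $n$ i.i.d. terms of mean $I(F;Z)$.

Let $G$ be a function of $F$, called its *label*. To *plant* $F$ in a list $L=(F_1,\dots,F_N)$, choose a uniform position $K$, set $F_K=F$, and fill the other positions independently from $P_{F|G}(\cdot|G)$. Each planting uses fresh randomness. If no label is named, $G$ is constant. The following lemmas are proved in Appendix B.

*Lemma 1:* Let $Z$ be a variable defined before the planting, and put $r=r(F;Z)$.

(a) $K$ is independent of $L$, and $r(L;Z)\ge r/N$.

If $G$ is independent of $Z$, then also:

(b) $I(L;Z)\le \mathbb E\ln(1+r/N)$.

(c) The maximum a posteriori (MAP) estimate of $K$ from $(L,Z)$ errs with probability at most $\mathbb E\ln(1+N/r)$.

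*Lemma 2:* Let $\xi_1,\xi_2,\dots$ be i.i.d., with finitely many real values and negative mean. For fixed $a>0$, the quantity $\mathbb E\ln(1+ae^{\xi_1+\dots+\xi_n})$ decays exponentially in $n$.

*Lemma 3:* Let $P$ and $Q$ be laws at total variation distance $\delta$, and let $W$ take at most $M$ values. For any $Z$,
$$H_Q(W|Z)\ge H_P(W|Z)-\delta\ln M-h(\delta),$$
where $h$ is the binary entropy.

Fix a distribution (5), a triple satisfying (2)–(4), and $\gamma>0$. The right side of (4) is at most that of (3). We may therefore replace $R_2$ by $\max\{R_2,R_{e2}\}$ and assume that $\Delta=R_2-R_{e2}\ge0$. Write $T_1=(U,X_1)$ and $T_2=V$, and set

$$\rho_t=I(T_t;Y_t)-R_t+\gamma,\qquad N_t=\lceil e^{n\rho_t}\rceil,\qquad M_t=\lceil e^{n(R_t-2\gamma)}\rceil. \tag{6}$$

Then (2)–(4) give

$$\rho_1>I(T_1;S),\qquad \rho_2>I(T_2;T_1,S),\qquad \rho_2+\Delta>I(T_2;T_1,Y_1). \tag{7}$$

Below, $\eta_n$ denotes an exponentially decaying quantity that may change from line to line.

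### A. Code Generation

Define an ideal experiment, with law $P$, in three steps.

1. Draw $(\mathbf S,\mathbf T_1,\mathbf T_2,\mathbf X_2,\mathbf Y_1,\mathbf Y_2)$ i.i.d. from (5).

2. Plant $\mathbf T_1$, with label $\mathbf X_1$, in a list $B_1$ of size $N_1$. Plant $\mathbf T_2$ in a list $B_2$ of size $N_2$. These lists are the *bins*.

3. For $t=1,2$, plant the whole bin $B_t$ in a list $C_t$ of $M_t$ bins, and call its position $W_t$. The list $C_t$ is the *codebook*. Put $A_t=(W_t,C_t)$.

Expectations and information quantities refer to $P$ unless marked otherwise. By Lemma 1(a), $W_t$ is uniform and independent of $C_t$. All entries of bin $W_1$ of $C_1$ carry the label $\mathbf X_1$, so $\mathbf X_1$ is a function $\mathbf x_1(A_1)$.

The pair $A_1$ is made from $\mathbf T_1$ and fresh randomness, and $A_2$ is made from $B_2$ and fresh randomness. So for $\mathbf Z=\mathbf S$ and for $\mathbf Z=\mathbf Y_1$ we have the Markov chain
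$$A_2-B_2-(\mathbf T_1,\mathbf Z)-(A_1,\mathbf Z).$$
Data processing and Lemma 1(b) give the central inequality

$$I(A_2;A_1,\mathbf Z)\le I(B_2;\mathbf T_1,\mathbf Z)\le\mathbb E\ln\!\big(1+e^{-n\rho_2}\,r(\mathbf T_2;\mathbf T_1,\mathbf Z)\big). \tag{8}$$

### B. Encoding

In the actual system, $C_1$ and $C_2$ are drawn from their marginals under $P$, independently of each other, the messages and the state. They are revealed to all terminals. The primary encoder sends $\mathbf x_1(A_1)$. The cognitive encoder knows $(A_1,A_2,\mathbf S)$ and draws $\mathbf X_2$ from $P_{\mathbf X_2|A_1,A_2,\mathbf S}$, defined arbitrarily on conditions of probability zero.

Let $Q$ be the resulting law of $(A_1,A_2,\mathbf S,\mathbf X_2,\mathbf Y_1,\mathbf Y_2)$. We compare $P$ and $Q$ on these variables. Under $Q$, the triple $(A_1,A_2,\mathbf S)$ has law $P_{A_1}P_{A_2}P_{\mathbf S}$. Given this triple, $\mathbf X_2$ has the same law under $P$ and $Q$. Given also $\mathbf X_2$, the outputs under both laws follow the channel at $(\mathbf S,\mathbf x_1(A_1),\mathbf X_2)$. For $P$ this holds by (5), because the plantings depend on the block only through $(\mathbf T_1,\mathbf T_2)$. Hence

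$$D(P\|Q)=D(P_{A_1,A_2,\mathbf S}\|P_{A_1}P_{A_2}P_{\mathbf S})=I(A_1;\mathbf S)+I(A_2;A_1,\mathbf S). \tag{9}$$

The label $\mathbf X_1$ is independent of $\mathbf S$ by (5). Thus data processing and Lemma 1(b) give

$$I(A_1;\mathbf S)\le I(B_1;\mathbf S)\le\mathbb E\ln\!\big(1+e^{-n\rho_1}r(\mathbf T_1;\mathbf S)\big). \tag{10}$$

The last term of (9) is bounded by (8) with $\mathbf Z=\mathbf S$. Both bounds decay exponentially, by Lemma 2 and the first two inequalities in (7). By Pinsker's inequality, the total variation distance $\delta$ between $P$ and $Q$ satisfies

$$\delta\le\sqrt{D(P\|Q)/2}\le\eta_n. \tag{11}$$

### C. Decoding

Receiver $t$ outputs the MAP estimate of $W_t$ from $(C_t,\mathbf Y_t)$, computed under $P$. Ties and observations of probability zero are resolved arbitrarily.

### D. Error Computation

If $M_t=1$, receiver $t$ cannot err. Otherwise (6) gives $M_tN_t\le4e^{n(I(T_t;Y_t)-\gamma)}$. Apply Lemma 1(c) to step 3, then Lemma 1(a) to step 2, and then Lemma 2:

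$$P\{\hat W_t\ne W_t\}\le\mathbb E\ln\!\Big(1+\frac{M_t}{r(B_t;\mathbf Y_t)}\Big)\le\mathbb E\ln\!\Big(1+\frac{M_tN_t}{r(\mathbf T_t;\mathbf Y_t)}\Big)\le\eta_n. \tag{12}$$

By (11), it follows that

$$Q\{(\hat W_1,\hat W_2)\ne(W_1,W_2)\}\le\eta_n. \tag{13}$$

### E. Equivocation Computation

Since $H(W_2|C_2)=\ln M_2$, we have

$$\begin{aligned}
\ln M_2-H(W_2|C_2,A_1,\mathbf Y_1)&=I(W_2;A_1,\mathbf Y_1|C_2)\le I(A_2;A_1,\mathbf Y_1)\\
&\overset{(i)}{\le} n\Delta+\mathbb E\ln\!\big(1+e^{-n(\rho_2+\Delta)}r(\mathbf T_2;\mathbf T_1,\mathbf Y_1)\big)\\
&\overset{(ii)}{\le} n\Delta+\eta_n,
\end{aligned} \tag{14}$$

where

$(i)$ uses (8) with $\mathbf Z=\mathbf Y_1$ and the inequality $1+x\le e^{n\Delta}(1+e^{-n\Delta}x)$;

$(ii)$ uses Lemma 2 and the third inequality in (7).

As $\ln M_2=O(n)$, Lemma 3 and (11) carry this bound over to the actual system:

$$\ln M_2-H_Q(W_2|C_1,C_2,W_1,\mathbf Y_1)\le n\Delta+\eta_n. \tag{15}$$

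It remains to fix the codebooks. Under $Q$ they are independent of $(W_1,W_2,\mathbf S)$, so each value $c$ of $(C_1,C_2)$ gives a code in the sense of Definition 1. Let $P_e(c)$ be its error probability and $\ell(c)$ its leakage $I(W_2;W_1,\mathbf Y_1)$. Their averages are the left sides of (13) and (15). Hence some $c$ satisfies

$$\ell(c)+n^2P_e(c)\le n\Delta+\eta_n. \tag{16}$$

Both terms on the left are nonnegative. For this code, therefore, $P_e\to0$ and

$$H(W_2|\mathbf Y_1)\ge H(W_2|W_1,\mathbf Y_1)=\ln M_2-\ell(c)\ge n(R_{e2}-2\gamma)-\eta_n .$$

Since $\gamma$ is arbitrary, the triple is achievable.

Finally, run two codes on consecutive blocks with independent messages and randomization. The values of $\ln M_t$ add, the equivocations add, and the error probability is at most the sum of the two. So the achievable set is convex, for either form of the equivocation. It is closed by Definition 2. ∎

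## APPENDIX B: PROOFS OF THE LEMMAS

*Proof of Lemma 1:* Let $l=(f_1,\dots,f_N)$ be a list with common label $g$. Since $P_F(f_k)=P_G(g)P_{F|G}(f_k|g)$, we have

$$P_{K,L,Z}(k,l,z)=\frac1N\Big[P_G(g)\prod_{j=1}^NP_{F|G}(f_j|g)\Big]P_{Z|F}(z|f_k). \tag{17}$$

Summing over $z$ shows that $K$ is independent of $L$ and that the bracket equals $P_L(l)$. Put $\Sigma=\sum_jP_{Z|F}(Z|F_j)/P_Z(Z)$. Then (17) gives

$$r(L;Z)=\frac{\Sigma}{N},\qquad P_{K|L,Z}(K|L,Z)=\frac r\Sigma. \tag{18}$$

The term $j=K$ of $\Sigma$ equals $r$, which proves (a).

Now let $G$ be independent of $Z$. Given $(K,F,Z)$, each other term of $\Sigma$ has mean $P_{Z|G}(Z|G)/P_Z(Z)=1$. Jensen's inequality gives $\mathbb E\ln\Sigma\le\mathbb E\ln(r+N)$. Subtracting $\ln N$ proves (b). By (18) and $1-x\le-\ln x$, the MAP error probability is

$$\mathbb E\big[1-\max_kP_{K|L,Z}(k|L,Z)\big]\le\mathbb E\Big[1-\frac r\Sigma\Big]\le\mathbb E\ln\frac\Sigma r\le\mathbb E\ln\Big(1+\frac Nr\Big),$$

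which proves (c). ∎

*Proof of Lemma 2:* For $0<\theta\le1$ and $x\ge0$, we have $\theta\ln(1+x)\le\ln(1+x^\theta)\le x^\theta$. So the expectation is at most $\theta^{-1}a^\theta(\mathbb Ee^{\theta\xi_1})^n$. At $\theta=0$, the function $\mathbb Ee^{\theta\xi_1}$ equals 1 and has derivative $\mathbb E\xi_1<0$. It is therefore below 1 for small $\theta>0$. ∎

*Proof of Lemma 3:* The measure $\min\{P,Q\}$ has mass $1-\delta$. Hence $P=(1-\delta)\mu+\delta P'$ and $Q=(1-\delta)\mu+\delta Q'$ for some laws $\mu,P',Q'$. Revealing which component of such a mixture was used lowers a conditional entropy by an amount between $0$ and $h(\delta)$. Thus

$$H_Q(W|Z)\ge(1-\delta)H_\mu(W|Z),\qquad H_P(W|Z)\le(1-\delta)H_\mu(W|Z)+\delta\ln M+h(\delta).$$

Subtracting gives the claim. ∎
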